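# A SHORT PROOF OF THE FINITENESS OF BAN'S ALGORITHM FOR CONCAVE MINIMIZATION UNDER LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Conical methods for the global minimization of a concave function go back to Tuy [8] and to Thoai and Tuy [7]. Ban [1] proposed to bisect a cone where one of its two-dimensional faces crosses the first violated constraint. He proved that the resulting algorithm is finite for an upper semi-continuous concave function on a polyhedron in standard form, bounded or not. A simplicial version of the method is presented in [3, Chapter VII]. Other finite algorithms for polytopes were given by Nast [5], who also bounds the number of iterations, and by Locatelli and Thoai [4].

The justification of the algorithm in [1] takes six lemmas and two corollaries, and draws on the theory of concave functions over polyhedra. Finiteness is obtained by following two indices along the paths of the search tree and bounding its depth. I know of no simpler proof of this theorem in the literature.

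The purpose of this note is to give a shorter one. Finiteness is read off from one nonnegative integer which falls at every reduction or splitting. This takes a single paragraph, needs no lemma and no tree, and treats all the operations at once. For $m$ equations in $n$ variables, in the form of Section 2, it gives fewer than $2^{m(n-m)}$ such operations. Two short lemmas then suffice to show that every step can be carried out and that the answer is correct. In the first, one exchange argument replaces the separate computations for reduction and splitting. In the second, one limit replaces the determination of extreme points and extreme rays. No outside theorem is used.

The gain is in the economy of the argument, and its ingredients have the following sources. The algorithm and the statements of both lemmas are Ban's. So is the observation behind the count, namely that an operation creates a zero in the test row without spoiling the earlier rows. Exponential weights are a familiar device in termination proofs (compare [2]). The exchange is the one used in proving Carathéodory's theorem, and the limit is the usual one for recession directions (compare [6, Section 8]).

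Section 2 states the problem. Sections 3 and 4 treat the operations on cones and the lower bound, and Section 5 contains the algorithm and the theorem.

## 2. SETTING OF THE METHOD

As in [1], the problem is to minimize $f$ over

$$D=\{x\in R^n:\ Ax=0,\ x\ge 0,\ x_n=1\},$$

where $A$ is an $m\times n$ matrix, $m<n$, whose first $m$ columns are linearly independent. We assume that $f:R^n\to R\cup\{-\infty\}$ is concave, upper semi-continuous, and finite on $D$. The set $D$ may be unbounded or empty. Write $Q=\{x: x_n=1\}$.

A cone is always given by a list of generators $x^1,\dots,x^p$. The same letter $M$ denotes the cone and the matrix with these columns.

The last $n-m$ coordinates of a solution of $Ax=0$ can be prescribed freely, and they determine it. For $k>m$ let $z^k$ be the solution in which these coordinates vanish, except for $z^k_k=1$. Every solution satisfies $x=\sum_{k>m}x_kz^k$, so

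$$D\subset M^0:=\operatorname{cone}(z^{m+1},\dots,z^n).$$

All cones $M$ below lie in $M^0$. Hence only their first $m$ rows can contain negative entries, and a point of $M\cap Q$ is feasible exactly when it is nonnegative.

## 3. OPERATIONS ON CONES

If $M$ has a negative entry, the first row containing one is its *test row*. Let $s$ be the index of this row, and call a column *positive* or *negative* according to the sign of its entry in row $s$. For a positive column $x^i$ and a negative column $x^j$ put

$$y^{ij}=|x^j_s|\,x^i+x^i_s\,x^j .$$

This vector lies in $M$ and has $y^{ij}_s=0$. The algorithm uses three operations.

**I. Deletion.** Discard $M$ if some row is entirely negative, or if the last row has no positive entry. Such a cone contains no feasible point: in the first case each of its nonzero points has a negative coordinate, and in the second it misses $Q$.

**II. Reduction.** If $M$ has a test row and no positive column, remove the negative columns. If it has exactly one positive column $x^i$, replace each negative column $x^j$ by $y^{ij}$.

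**III. Splitting.** If $M$ has a test row and at least two positive columns, choose a positive $x^i$ and a negative $x^j$. Form two cones, one with $y^{ij}$ in place of $x^i$, the other with $y^{ij}$ in place of $x^j$.

Exactly one of II and III applies to any matrix with a negative entry. We call the one or two resulting cones its *successors*.

LEMMA 1. *When $M$ is reduced or split, each feasible point of $M$ lies in a successor.*

*Proof.* Let $x=\sum\alpha_kx^k$ with all $\alpha_k\ge0$ and $x_s\ge0$. If there is no positive column, then $x_s\ge 0$ forces $\alpha_j=0$ for every negative column $x^j$, as required.

Otherwise let $x^i$ be positive and $x^j$ negative. Take out of $\alpha_ix^i+\alpha_jx^j$ the largest multiple of $y^{ij}$ that leaves both coefficients nonnegative. This writes $x$ as a nonnegative combination of $y^{ij}$ and the columns of $M$ in which $x^i$ or $x^j$ is absent, which settles splitting. If $x^i$ is the only positive column, then $x^j$ must be absent, because a combination with $x^j$ and without $x^i$ would have $x_s<0$. So the negative columns can be replaced one after another without losing $x$. ∎

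## 4. THE LOWER BOUND

Let $M$ be a cone that is not discarded by I. The number

$$\mu(M)=\inf\{f(x):x\in M\cap Q\}$$

is a lower bound for $f$ on $M\cap D$. Put $I_+=\{i:x^i_n>0\}$, $I_0=\{j:x^j_n=0\}$ and $u^i=x^i/x^i_n$ for $i\in I_+$. Fix one of the points $u^i$ and call it $u$. The points $u^i$ and the rays

$$L_j=\{u+tx^j:t\ge0\}\qquad(j\in I_0)$$

all lie in $M\cap Q$.

LEMMA 2. *If $f$ takes a value less than $f(u)$ on some $L_j$, then $f$ is unbounded below on $L_j$ and $\mu(M)=-\infty$. Otherwise $\mu(M)=\min_{i\in I_+}f(u^i)$.*

*Proof.* A concave function of $t\ge 0$ which falls below its initial value tends to $-\infty$. This gives the first assertion.

In the other case let $c=\min f(u^i)$. The set $C=\{x:f(x)\ge c\}$ is convex and closed, and contains all the $u^i$ and $L_j$. Any $x=\sum\alpha_kx^k\in M\cap Q$, with all $\alpha_k\ge 0$, can be written as $v+\sum_{j\in I_0}\alpha_jx^j$. Here $v=\sum_{i\in I_+}\alpha_ix^i_nu^i$ lies in $C$, since $\sum\alpha_ix^i_n=x_n=1$. With $q=|I_0|$ and small $\varepsilon>0$, the convex combination

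$$(1-q\varepsilon)\,v+\varepsilon\sum_{j\in I_0}\Big(u+\frac{\alpha_j}{\varepsilon}\,x^j\Big)=x+q\varepsilon(u-v)$$

lies in $C$. Letting $\varepsilon\to0$ gives $f(x)\ge c$. ∎

## 5. THE ALGORITHM AND ITS FINITENESS

The algorithm keeps a list $\mathcal R$ of cones and a *record* $\gamma$. The record is the value of $f$ at the best feasible point known, or $+\infty$ if none is known. Initially $\mathcal R=\{M^0\}$.

a) Reduce each new cone of $\mathcal R$ as long as possible, deleting it as soon as I applies.

b) For each remaining new cone compute $\mu(M)$ by Lemma 2. If this reveals a ray $L_j\subset D$ on which $f$ is unbounded below, stop. Otherwise update the record with the feasible points among the $u^i$.

c) Delete every cone with $\mu(M)\ge\gamma$. If $\mathcal R$ is empty, stop.

d) Choose $M\in\mathcal R$ with the least $\mu(M)$, split it, replace it by its two successors, and return to a).

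This is the algorithm of [1], with three conventions made explicit so that the cone chosen in d) can be split. Reductions are repeated, $M^0$ is tested like every other cone, and c) uses the updated record (formula (11) of [1] is printed with the preceding one). The count below does not depend on these conventions.

THEOREM. *Under the assumptions of Section 2, every step of the algorithm can be carried out, and it stops after fewer than $2^{m(n-m)}$ reductions and splittings in all. If it stops in* b)*, then $f$ is unbounded below on $D$. If it stops in* c)*, then either $\gamma=+\infty$ and $D$ is empty, or the point holding the record minimizes $f$ over $D$.*

*Proof. Finiteness.* If $M$ has $p$ columns and test row $s$, let

$$h(M)=p\,(m-s)+(\text{number of nonzero entries in row } s).$$

Thus $h(M)$ counts, within the first $m$ rows, the entries that are below row $s$ or are nonzero and in row $s$. Put $h(M)=0$ if there is no test row. The columns of a successor $M'$ lie in $M$, so its rows above $s$ are still nonnegative. Hence every entry counted by $h(M')$ is again below row $s$, or nonzero and in row $s$. But $M'$ has no more columns than $M$, and has fewer nonzero entries in row $s$. Therefore $h(M')\le h(M)-1$. Since there are at most two successors and $2(2^{h-1}-1)<2^h-1$, the nonnegative integer

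$$\Phi=\sum_{M\in\mathcal R}\big(2^{h(M)}-1\big)$$

falls at every reduction or splitting. Deletions do not raise it, and initially $\Phi<2^{m(n-m)}$. This proves the bound, and each return to a) uses a splitting.

*Step* d) *is possible.* If a cone examined in b) has no negative entry, all its $u^i$ and $L_j$ are feasible. By Lemma 2, either the algorithm stops, or the updated record satisfies $\gamma\le\mu(M)$ and the cone is deleted in c). So every cone reaching d) has a test row. By a) it cannot be reduced, hence it can be split.

*The answer is correct.* This is clear for a stop in b). Suppose the algorithm stops in c) with record $\gamma$, and that some $x\in D$ has $f(x)<\gamma$. A cone containing $x$ is never deleted: I does not apply to it, and its bound is at most $f(x)$, which is below every record. As $x\in M^0$, Lemma 1 shows that $x$ always lies in a cone of $\mathcal R$. This contradicts $\mathcal R=\varnothing$. Hence $f\ge\gamma$ on $D$, which gives both alternatives. ∎

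*Remark 1.* The count uses nothing about $f$ or the order of the operations. The whole proof remains valid if the cone in d) is chosen arbitrarily, or if further feasible points are used to improve the record.

*Remark 2.* The proof also covers the variant in [1, Remark 6], where $D$ is compact and $f:R^n\to R$ is only quasiconcave. Choose $T>0$ with $\sum_{m<k<n}x_k\le T$ on $D$, and start from the cone generated by $z^n$ and the vectors $z^n+Tz^k$ $(m<k<n)$. This cone contains $D$. Its last row is strictly positive, and successors inherit this property. So $I_0$ is always empty, $x=v$ in the proof of Lemma 2, and only the convexity of $C$ is used.

*Remark 3.* Ban's rule for the test row cannot simply be dropped. Let the first two rows of a cone be

$$\begin{pmatrix}0&1&-1\\ 1&-1&1\end{pmatrix}.$$

Splitting on row 2 with columns 1 and 2 can replace the first column by $(1,0)^T$. Splitting on row 1 with columns 1 and 3 can then restore it to $(0,1)^T$. Thus an infinite sequence of splittings would exist if any row with a negative entry could serve as the test row.
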